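# The Hausdorff α-Entropy and the Critical Temperature of a Prior

Claude

*Autonomous unpublished manuscript*

*AMS Subject Classifications.* 62G07, 62G20, 62F15.

> The posterior at temperature $t\le1$ uses the likelihood raised to the power $1/t$. We show that the index of the Hausdorff $\alpha$-entropy $J(u,\alpha)$ is a temperature. For i.i.d. observations and any prior on densities, let $\alpha_c$ be the infimum of the $\alpha$ with $\int_0^1e^{J(u,\alpha)/2}du<\infty$. Above $\alpha_c$, the posterior converges almost surely at every prior concentration rate not faster than $\sqrt{\log n/n}$. Below $\alpha_c$, some copy of the prior under a bi-Lipschitz map for the Hellinger distance has an inconsistent posterior. Coverings in Xing's modified Hellinger distance give convergence above temperature $2/3$, and in general not below it. For models on a $d$-dimensional cube, with Hellinger distance of order $|\theta-\theta'|^\kappa$ and prior density bounded above and below, we determine all temperatures at which convergence is guaranteed. When $\kappa=1$ and $d\ge3$, the largest such power of the likelihood is $d/(d-2)$.

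## 1. Introduction

Since Schwartz (1965), convergence of posterior distributions has been derived from a lower bound on the prior mass near the truth and an upper bound on the size of the model. Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) measured size by entropy, and Walker (2004) by a sum of square roots of prior masses. Xing (2008) joined the two approaches through the Hausdorff $\alpha$-entropy of Xing and Ranneby (2009). He also introduced a modification $H_*$ of the Hellinger distance and built priors from $H_*$-coverings. In his theorems all $\alpha<1$ lead to the same conclusion up to a constant, and $H_*$ is needed only to bound the denominator of the posterior. We ask what the value of $\alpha$ says about a prior, and what else an $H_*$-covering provides.

Both answers concern the posterior at temperature $t$. For $t>1$ no entropy condition is needed (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya, Pati and Yang, 2019). Cold posteriors, with $t<1$, are used in practice (Wenzel et al., 2020) and approach maximum likelihood as $t\to0$. The available guarantees for them need more than Hellinger geometry. Wong and Shen (1995) bound the likelihood ratio uniformly under a bracketing condition. Zhang (2006), following Barron and Cover (1991), uses sums of powers of prior masses of upper brackets. Mildner (2026) allows general losses and data, and assumes moment and deviation bounds for the tempered likelihood ratio. The Bernstein–von Mises theorem of Avella Medina et al. (2022) covers every power, but assumes posterior concentration and a locally uniform likelihood expansion.

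Under Hellinger conditions alone, the two extremes are classical in finite dimension. If the Hellinger distance is of order $|\theta-\theta'|^\kappa$, the ordinary posterior converges in every dimension $d$, whereas the corresponding theorem for maximum likelihood requires $d<2\kappa$ (Le Cam, 1973; Ibragimov and Has'minskii, 1981, Section I.5). We know of no published result that locates the transition between them.

We locate it for every prior. The critical temperature is given by an integral of the Hausdorff $\alpha$-entropy, and it is not determined by the covering numbers of the support. We then show that $H_*$ has a threshold of its own, namely $2/3$. In Xing's finite-dimensional models on a cube, the two effects combine to give the exact threshold $\min(2/3,\,1-2\kappa/d)$.

Section 2 states the general results. Section 3 treats priors based on uniform distributions, Gaussian process priors, finite-dimensional models and singular priors. The longer proofs are in Section 4.

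## 2. Notations and Theorems

Let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathbb X$. Let $\mathbb F$ be the space of all $\mu$-densities, with the Hellinger distance $H(f,g)=\|\sqrt f-\sqrt g\|_2$ and open balls $B(g,u)$. We use jointly measurable versions of $(x,f)\mapsto f(x)$ and write $f^{(n)}(x)=\prod_{i\le n}f(x_i)$. The observations $X_1,X_2,\dots$ are i.i.d. with density $f_0$ and law $F_0$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Pi$ be a prior on $\mathbb F$ with support $\mathbb S$, and let $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$. For $t>0$ put
$$Z_n^t(A)=\Big(\int_AR_n(f)^{1/t}\,\Pi(df)\Big)^t,\qquad \Pi_n^t(A)=\Big(\frac{Z_n^t(A)}{Z_n^t(\mathbb F)}\Big)^{1/t}.$$
Then $\Pi_n^t$ is the *posterior at temperature $t$*. It is well defined when $0<Z_n^t(\mathbb F)<\infty$.

Xing's modified distance is given by
$$H_*(f,g)^2=\int(\sqrt f-\sqrt g)^2\Big(\frac23\sqrt{f/g}+\frac13\Big)d\mu=\frac23\Big(\int f^{3/2}g^{-1/2}d\mu-1\Big).$$
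Put $A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}$ and $W_\varepsilon=\{f:H_*(f_0,f)\le\varepsilon\}$. We call $f_0$ *supported* if $\Pi(W_\varepsilon)>0$ for all $\varepsilon>0$. We call $\varepsilon_n$ a *concentration rate* if, for some $c_2>0$ and all large $n$,
$$n\varepsilon_n^2\ge\log n,\qquad \Pi(W_{\varepsilon_n})\ge e^{-c_2n\varepsilon_n^2}.$$
The posterior *converges at rate $\varepsilon_n$* if there is a constant $r$ such that, almost surely, it is well defined for large $n$ and $\Pi_n^t(A_{r\varepsilon_n})\to0$. It is *consistent* if this holds with every fixed $\varepsilon>0$ in place of $r\varepsilon_n$.

The Hausdorff $\alpha$-entropy of $\mathcal G\subset\mathbb F$ is
$$J(u,\mathcal G,\alpha)=\log\inf\sum_j\Pi(B_j)^\alpha ,$$
with the infimum over countable coverings of $\mathcal G$ by Borel sets, each inside a Hellinger ball of radius $u$. We write $J(u,\alpha)$ when $\mathcal G=\mathbb F$.

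**Definition.** *The critical temperature of $\Pi$ is*
$$\alpha_c=\inf\{\alpha\in(0,1]:I(\alpha)<\infty\},\qquad I(\alpha)=\int_0^1e^{J(u,\alpha)/2}\,du.$$

The function $I$ is nonincreasing and $I(1)=1$, so $0\le\alpha_c\le1$.

**Theorem 1.** *Let $\alpha_c<t\le1$. Then $\Pi_n^t$ is consistent at every supported $f_0$, and it converges at every concentration rate.*

To see that $\alpha_c$ is the right number, we compare priors with the same Hellinger geometry. A *copy* of $\Pi$ is its image under a map $\Phi$ from $\mathbb S$ into the densities on some Polish sample space such that
$$c\,H(g,g')\le H(\Phi g,\Phi g')\le C\,H(g,g')\qquad(g,g'\in\mathbb S).$$
Passing to a copy changes the radius in $J$ by at most a constant factor, so it preserves $\alpha_c$. We call a copy *regular* if $H_*\le CH$ for all pairs in its support. This is the model condition in Theorem 6 of Xing (2008).

**Theorem 2.** *Let $0<t<\alpha_c$. For every $g_0\in\mathbb S$, with at most one exception, there is a copy $\widetilde\Pi$ of $\Pi$ with the following properties at $f_0=\Phi g_0$.*

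1. *Every $f$ in the support of $\widetilde\Pi$ satisfies $f\ge f_0/4$. Hence $H_*(f_0,f)\le2H(f_0,f)$, and $f_0$ is supported.*
2. *The posterior $\widetilde\Pi_n^t$ is well defined for all $n$, and $\widetilde\Pi_n^t(A_\varepsilon)\to1$ almost surely for some $\varepsilon>0$.*

*If $t<\frac23\alpha_c$, the copy can be chosen regular.*

Theorems 1 and 2 give our main conclusion.

**Corollary 1.** *Let $\Pi$ be any prior and $0<t\le1$. The statement "for every copy of $\Pi$, the posterior at temperature $t$ is consistent at every supported density" is true if $t>\alpha_c$ and false if $t<\alpha_c$.*

At $t=\alpha_c$ both cases occur; see Section 3.3.

If the largest mass $p(u)$ of a ball of radius $u$ decays faster than every power of $u$, then $\alpha_c=1$, because $e^{J(u,\alpha)}\ge p(u)^{\alpha-1}$. For such priors Hellinger geometry guarantees nothing below temperature one, and a stronger notion of covering is needed. For $0<\alpha<1$ let
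$$D_\alpha(f,g)=\frac{\alpha}{1-\alpha}\log\int f^{1/\alpha}g^{1-1/\alpha}\,d\mu$$
be the Rényi divergence of order $1/\alpha$. Define $J_*(\delta,\alpha)$ like $J(\delta,\alpha)$, but with sets $B_j\subset\{f:D_\alpha(f,g_j)\le\delta^2\}$, $g_j\in\mathbb F$, that cover $\Pi$-almost all of $\mathbb F$. Since
$$D_{2/3}=2\log\big(1+\tfrac32H_*^2\big)\le3H_*^2,$$
the case $\alpha=2/3$ is that of $H_*$-coverings. The next theorem is close in spirit to the bounds of Zhang (2006), with Rényi balls in place of brackets.

**Theorem 3.** *Let $0<\alpha<t\le1$. If $\varepsilon_n$ is a concentration rate and $J_*(\varepsilon_n,\alpha)=O(n\varepsilon_n^2)$, then $\Pi_n^t$ converges at rate $\varepsilon_n$. If $J_*(\delta,\alpha)<\infty$ for all $\delta>0$, then $\Pi_n^t$ is consistent at every supported $f_0$.*

**Corollary 2.** *Suppose that $J(u,2/3)<\infty$ for all $u>0$, as is the case when $\mathbb S$ is compact. The statement in Corollary 1, restricted to regular copies, is true if $t>\min(\alpha_c,2/3)$ and false if $t<\frac23\alpha_c$. When $\alpha_c=1$, its threshold is therefore exactly $2/3$.*

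*Proof.* In the support of a regular copy, a set of Hellinger diameter at most $2u$ lies in $\{f:D_{2/3}(f,g)\le Cu^2\}$ for each of its points $g$. So $J_*(\delta,2/3)$ is finite for all $\delta$. Apply Theorems 1–3. ∎

For $0<\alpha_c<1$ we do not determine the threshold for regular copies in general. For the finite-dimensional models of Section 3.3 it equals $\min(\alpha_c,2/3)$.

## 3. Illustrations

*3.1. Priors based on uniform distributions.* Let a model containing $f_0$ be covered by $N_n$ sets $\{f:H_*(f,f_j)\le\varepsilon_n/\sqrt3\}$ with centres in the model. Let $\mu_n$ be uniform on the centres and $\Pi=\sum a_n\mu_n$. Xing (2008, Theorem 5) obtained the rate $\varepsilon_n$ at $t=1$ when
$$\log N_n+\log n+\log(1/a_n)=O(n\varepsilon_n^2).$$
Here $J_*(\varepsilon_n,2/3)\le\log N_n$ and $\Pi(W_{\varepsilon_n})\ge a_n/N_n$. Theorem 3, applied to a multiple of $\varepsilon_n$, gives the same rate for all $t\in(2/3,1]$.

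The constant $2/3$ cannot be lowered. Take the densities on $[0,1]$ with 1-Lipschitz logarithm, use a maximal $n^{-1/3}$-separated set as centres, and let $a_n\propto n^{-2}$. Then $\log N_n\asymp n^{1/3}$. A ball of radius $u_n=n^{-1/3}/2$ contains at most one of these centres, so for $\alpha<1$
$$I(\alpha)\ge u_n\big(a_n^\alpha N_n^{1-\alpha}\big)^{1/2}\to\infty .$$
Thus $\alpha_c=1$. For each $t<2/3$, Theorem 2 gives a regular copy with inconsistent posterior. That copy satisfies all the hypotheses above with $\varepsilon_n=Cn^{-1/3}$.

*3.2. Gaussian process priors.* Let $\xi$ be a centred Gaussian element of $C[0,1]^d$, and let $\Pi$ be the law of $f_\xi$, where $f_w=e^w/\int e^w$. The rates of van der Vaart and van Zanten (2008) persist at every fixed temperature.

**Theorem 4.** *Let $f_0=f_{w_0}$, $\varepsilon_n\to0$ and $n\varepsilon_n^2\ge\log n$. If $P(\|\xi-w_0\|_\infty\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$, then $\Pi_n^t$ converges at rate $\varepsilon_n$ for every $t\in(0,1]$.*

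*Proof.* Fix $0<\alpha<t$. If $\|w-w'\|_\infty\le\delta\le1$, a Taylor expansion gives $D_\alpha(f_w,f_{w'})+H_*(f_w,f_{w'})^2\le C\delta^2$. So a multiple of $\varepsilon_n$ is a concentration rate.

Put $x=n\varepsilon_n^2$, and let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of the reproducing kernel space and of $C[0,1]^d$. Anderson's inequality gives $P(\|\xi\|_\infty\le\varepsilon_n)\ge e^{-x}$. By the Cameron–Martin formula, an $\varepsilon_n$-ball centred in $\lambda\mathbb H_1$ has probability at least $e^{-\lambda^2/2-x}$. Hence $\lambda\mathbb H_1$ is covered by at most $e^{\lambda^2/2+x}$ balls of radius $2\varepsilon_n$, as in Kuelbs and Li (1993).

Take $L$ with $\alpha L^2\ge72$, and put $K_k=Lk\sqrt x\,\mathbb H_1+\varepsilon_n\mathbb B_1$. By scaling, $K_k$ is covered by at most $e^{2k^2x}$ balls of radius $(2L+1)\varepsilon_n$. Borell's inequality gives
$$P(\xi\notin K_k)\le e^{-(Lk-\sqrt2)^2x/2}\le e^{-L^2k^2x/8}.$$
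Pass to the corresponding Rényi balls, and remove those of stage $k$ from those of stage $k+1$. For large $n$ we get
$$e^{J_*(C\varepsilon_n,\alpha)}\le e^{2x}+\sum_{k\ge1}e^{8k^2x-\alpha L^2k^2x/8}\le e^{2x}+1.$$
Theorem 3 applies. ∎

*3.3. Finite-dimensional models.* Let $\Theta=[0,1]^d$, $0<\kappa\le1$ and $f_0=f_{\theta_0}$. Let the prior have a Lebesgue density bounded away from zero and infinity. Consider the conditions
$$a_1|\theta-\theta'|^\kappa\le H(f_\theta,f_{\theta'})\le a_2|\theta-\theta'|^\kappa,\tag{H}$$
$$H_*(f_\theta,f_{\theta'})\le a_2|\theta-\theta'|^\kappa,\tag{H*}$$
for all $\theta,\theta'\in\Theta$. Under both, Xing (2008, Theorem 7) obtained the almost sure rate $\sqrt{\log n/n}$ at $t=1$.

Under (H), counting cubes and using $e^{J(u,\alpha)}\ge p(u)^{\alpha-1}$ gives $e^{J(u,\alpha)}\asymp u^{-d(1-\alpha)/\kappa}$. So $\alpha_c=\max(0,1-2\kappa/d)$.

**Theorem 5.** *Assume (H), and let $t\in(0,1]$ satisfy one of the following:*

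- *(a) $t>1-2\kappa/d$;*
- *(b) $\kappa=1$ and $t=1-2/d$;*
- *(c) $t\ge2/3$, and (H\*) holds.*

*Then there are $c,C>0$ such that, for all $\theta_0\in\Theta$, integers $m\ge1$ and $M\ge1$,*
$$F_0^\infty\Big\{\max_{2m\le n\le4m}\Pi_n^t(A_{M/\sqrt m})>Ce^{-cM^2}\Big\}\le Ce^{-cM^2}.$$
*In particular, $\Pi_n^t(A_{M_n/\sqrt n})\to0$ in probability whenever $M_n\to\infty$, and $\Pi_n^t$ converges almost surely at rate $\sqrt{\log\log n/n}$.*

The almost sure rate is optimal in the normal location model, by the law of the iterated logarithm. The list of temperatures is also complete.

**Theorem 6.** *Suppose that $t\in(0,1]$ satisfies neither (a) nor (b), and let $\theta_0\in\Theta$. There is a model satisfying (H), and also (H\*) if $t<2/3$, in which $\Pi_n^t$ is well defined for all $n$ and $\Pi_n^t(A_\varepsilon)\to1$ almost surely for some $\varepsilon>0$. If $\kappa=1$, this model is continuously differentiable in quadratic mean.*

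Thus (H\*) lowers the threshold precisely when $d>6\kappa$. Above the threshold, the Bernstein–von Mises theorem needs no uniform expansion of the likelihood.

**Corollary 3.** *Assume (H) with $\kappa=1$. Let $\theta_0$ be an interior point at which the prior density is continuous and the model is differentiable in quadratic mean, with score $\dot\ell$ and information $I_0$. Let $t\in(0,1]$ satisfy $t>1-2/d$, or let $t>2/3$ and assume (H\*). Put $\Delta_n=I_0^{-1}n^{-1/2}\sum_{i\le n}\dot\ell(X_i)$. Then the total variation distance between the law of $\sqrt n(\theta-\theta_0)$ under $\Pi_n^t$ and $N(\Delta_n,tI_0^{-1})$ tends to zero in probability.*

*3.4. Singular priors.* Assume (H) with $\kappa=1$ and $d\ge3$. Let the binary digits of all coordinates of $\theta$ be independent Bernoulli($p$) variables, $0<p<1$. A set of diameter of order $2^{-k}$ meets boundedly many dyadic cubes of side $2^{-k}$, so
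$$e^{J(2^{-k},\alpha)}\asymp\big(p^\alpha+(1-p)^\alpha\big)^{dk}.$$
Hence $\alpha_c$ is the root of
$$p^\alpha+(1-p)^\alpha=4^{1/d}.$$
It equals $1-2/d$ at $p=1/2$ and tends to zero as $p\to0$. All these priors have the same support. Moreover, the strongly biased ones tolerate lower temperatures, although their smallest ball masses are much smaller.

## 4. Lemmas and Proofs

The upper bounds rest on
$$\Lambda_n(\alpha)=\int_{\mathbb X^n}\Big(\int f^{(n)}(x)^{1/\alpha}\,\Pi(df)\Big)^\alpha\mu^n(dx),$$
whose logarithm is a multiple of the information radius of Sibson (1969). Note that $EZ_n^\alpha(\mathbb F)\le\Lambda_n(\alpha)$. We also use Lemma 1 of Xing (2008): for all $\varepsilon,b>0$ and all $n$,
$$F_0^\infty\big\{Z_n^1(\mathbb F)<e^{-(3+2b)n\varepsilon^2}\Pi(W_\varepsilon)\big\}\le e^{-bn\varepsilon^2}.\tag{1}$$

**Lemma 1.** *Let $0<\alpha<t\le1$. If $\varepsilon_n$ is a concentration rate and $\Lambda_n(\alpha)\le e^{c_1n\varepsilon_n^2}$ for large $n$, then $\Pi_n^t$ converges at rate $\varepsilon_n$. If $\log\Lambda_n(\alpha)=o(n)$, it is consistent at every supported $f_0$.*

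*Proof.* Write $t=2\lambda+(1-\lambda)\alpha$ with $0<\lambda<1$. Put $x=n\varepsilon_n^2$ and $A=A_{r\varepsilon_n}$. Hölder's inequality gives
$$Z_n^t(A)\le Z_n^2(A)^\lambda Z_n^\alpha(\mathbb F)^{1-\lambda},\qquad Z_n^1(\mathbb F)\le Z_n^t(\mathbb F)\le Z_n^\alpha(\mathbb F).$$
Also
$$E\,Z_n^2(A)^{1/2}=\int_A\big(1-H(f_0,f)^2/2\big)^n\,\Pi(df)\le e^{-r^2x/2}.$$
Since $e^{-2x}\le n^{-2}$, Markov's inequality, (1) and the Borel–Cantelli lemma show that, almost surely for large $n$,
$$Z_n^2(A)\le e^{(4-r^2)x},\qquad Z_n^\alpha(\mathbb F)\le e^{(c_1+2)x},\qquad Z_n^1(\mathbb F)\ge e^{-(7+c_2)x}.$$
The posterior is then well defined, and
$$\Pi_n^t(A)^t\le\exp\{(\lambda(4-r^2)+c_1+c_2+9)x\}.$$
This tends to zero for an $r$ depending only on $\lambda,c_1,c_2$. For consistency, take $\varepsilon_n$ equal to an arbitrarily small constant and $c_1=c_2=1$. ∎

The next lemma is a version, weighted by the prior, of the entropy bound of Pisier (1983). Optimal coverings at different scales need not be nested, so we compose averaging operators, a device taken from Talagrand (1990).

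**Lemma 2.** *Let $0<\alpha\le1$ and let $\mathcal G\subset\mathbb F$ be Borel. Let $S_f(x)$, $f\in\mathcal G$, be jointly measurable, with $\|S_f\|_2\le a$ and $\|S_f-S_g\|_2\le LH(f,g)$ in $L^2(\nu)$, where $\nu$ is $\sigma$-finite. Then for every $\delta>0$,*
$$[S]:=\Big(\int\|S_\cdot(x)\|^2_{L^{2/\alpha}(\mathcal G,\Pi)}\,\nu(dx)\Big)^{1/2}\le a\,e^{J(\delta,\mathcal G,\alpha)/2}+8L\int_0^{\delta/2}e^{J(u,\mathcal G,\alpha)/2}du.$$

*Proof.* Let $u_k=2^{-k}\delta$. For each $k\ge0$, partition $\mathcal G$ into countably many Borel sets $P_{kj}$, each inside a ball of radius $u_k$. Put $s_k=\sum_j\Pi(P_{kj})^\alpha$. Let $E_k$ average in $f$ over these sets with respect to $\Pi$, ignoring null sets. Each $E_k$ is a contraction for the norm $[\,\cdot\,]$.

We have $(\sum_jp_j|y_j|^{2/\alpha})^\alpha\le\sum_jp_j^\alpha y_j^2$. Therefore, if $\|U_f\|_2\le b$ for almost all $f$, then $[E_kU]\le b\sqrt{s_k}$. This applies to $U=S$ with $b=a$, and to $U=S-E_kS$ with $b=2Lu_k$. The identity
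$$E_KS=E_K\cdots E_0S+\sum_{k=0}^{K-1}E_K\cdots E_{k+1}(S-E_kS)$$
now gives
$$[E_KS]\le a\sqrt{s_0}+2L\sum_{k\ge0}u_k\sqrt{s_{k+1}}.$$
Since $E_KS\to S$ geometrically fast in $L^2(\nu\times\Pi)$, it converges almost everywhere, and Fatou's lemma gives the same bound for $[S]$. Finally, take nearly optimal partitions, and use $u_k=4(u_{k+1}-u_{k+2})$ and the monotonicity of $J$ in $u$. ∎

*Proof of Theorem 1.* Choose $\alpha\in(\alpha_c,t)$. Apply Lemma 2 to $S_f=\sqrt{f^{(n)}}$, with $a=1$, $L=\sqrt n$ and $\delta=2$. As $J(2,\alpha)=0$,
$$\Lambda_n(\alpha)\le\big(1+8\sqrt n\,I(\alpha)\big)^2 .$$
This is at most $n^2$ for large $n$, and Lemma 1 applies. ∎

For the converse we turn coverings into separated sets. Let $P(w,\mathcal G,\alpha)$ be the supremum of $\sum_j\Pi(V_j)^\alpha$ over finite families of Borel subsets of $\mathcal G$ at mutual Hellinger distances at least $w$. We use a form of the ball-growing argument of Awerbuch (1985).

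**Lemma 3.** *If $0<\alpha<\alpha_c$, then $\limsup_{w\to0}w^2P(w,\mathbb S,\alpha)=\infty$.*

*Proof.* Suppose instead that $P(w,\mathbb S,\alpha)\le Cw^{-2}$ for $w\le1$. Fix $u\le1$, and for $i\ge0$ put
$$r_i=\frac u2\Big(1+\frac1{i+1}\Big),\qquad w_i=r_i-r_{i+1}=\frac{u}{2(i+1)(i+2)}.$$
Run through a dense sequence of points $z\in\mathbb S$, removing one cell at each step. Let $R$ be the part of $\mathbb S$ not yet removed.

If $R\cap B(z,u/2)$ is null, remove it. Otherwise let $i$ be the least index with $\Pi(R\cap B(z,r_{i+1}))>2^{-i-1}$. Remove the cell $R\cap B(z,r_i)$, give it index $i$, and call $R\cap B(z,r_{i+1})$ its core. By minimality of $i$, the cell has mass at most $2^{-i}$. All later cells are at distance at least $w_i$ from its core.

The cells cover $\mathbb S$ and lie in balls of radius $u$. The cores of index $i$ are $w_i$-separated, so their number satisfies
$$N_i\le\min\big(2^{i+1},\,Cw_i^{-2}2^{(i+1)\alpha}\big).$$
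Take $\alpha<\alpha'<\alpha''<\alpha_c$ and $\lambda=(1-\alpha')/(1-\alpha)<1$. A geometric mean of the two bounds gives $N_i\le Cw_i^{-2\lambda}2^{i\alpha'}$. Hence
$$e^{J(u,\alpha'')}\le\sum_iN_i2^{-i\alpha''}\le Cu^{-2\lambda}.$$
So $I(\alpha'')<\infty$, which contradicts $\alpha''<\alpha_c$. ∎

We also need models with prescribed geometry and bounded likelihood ratios. Random cosine features (Rahimi and Recht, 2007) provide them.

**Lemma 4.** *Let $\xi_s(\omega)$ be a jointly measurable centred Gaussian process for which $\rho(s,s')=\|\xi_s-\xi_{s'}\|_2$ is bounded. Let $y$ be uniform on $[0,2\pi]$ and independent of $\omega$. Then $b_s(\omega,y)=1+\frac12\cos(\xi_s(\omega)+y)$ are densities with respect to the law of $(\omega,y)$, and $H(b_s,b_{s'})\asymp H_*(b_s,b_{s'})\asymp\rho(s,s')$.*

*Proof.* Integrating first over $y$ gives $\|b_s-b_{s'}\|_2^2=\frac14(1-e^{-\rho(s,s')^2/2})$. Both distances are comparable to this $L^2$ distance, since $1/2\le b_s\le3/2$. ∎

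*Proof of Theorem 2.* As in Bahadur (1958), rare observations will create very high peaks in the likelihood. Lemma 3 lets us insert the peaks without distorting the geometry.

Let $\gamma=3/2$ if $t<\frac23\alpha_c$, and $\gamma=1$ otherwise. Put $\alpha=\gamma t<\alpha_c$. Call $g_0\in\mathbb S$ *good* if, for some $r\in(0,1]$,
$$\limsup_{w\to0}w^2P\big(w,\mathbb S\setminus B(g_0,2r),\alpha\big)=\infty.$$
The function $P$ is subadditive in its set argument, and the complements of two disjoint balls cover $\mathbb S$. By Lemma 3, at most one point is not good. Fix a good $g_0$ and its $r$.

*The copy.* For each $k\ge1$, choose $w_k\le r$ and finitely many $w_k$-separated sets $V_{kj}\subset\mathbb S\setminus B(g_0,2r)$, with masses $p_{kj}>0$, such that
$$w_k^2s_k\ge\exp(16^k),\qquad s_k=\sum_jp_{kj}^\alpha .$$
Put
$$q_{kj}=2^{-k-2}p_{kj}^\alpha/s_k,\qquad h_{kj}=w_k^2/q_{kj}\ge\exp(16^k)\,p_{kj}^{-\alpha},$$
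$$\psi_{kj}(g)=2^{-k}h_{kj}^{(1/\gamma-1)/2}\big(w_k/2-H(g,V_{kj})\big)_+ .$$
For given $k$ and $g$, at most one $\psi_{kj}(g)$ is nonzero. Hence $\sum\psi_{kj}(g)^2\le1/12$, while $\sum q_{kj}=1/4$. Define a probability vector on the pairs $(k,j)$ and one extra point $0$ by
$$v_g(k,j)=q_{kj}+\psi_{kj}(g)^2,\qquad v_g(0)=1-\sum_{k,j}v_g(k,j)\in[2/3,3/4].$$
We have
$$\sum_{k,j}\Big(\sqrt{v_g(k,j)}-\sqrt{v_{g'}(k,j)}\Big)^2\le\sum_{k,j}\big(\psi_{kj}(g)-\psi_{kj}(g')\big)^2\le2\sum_k4^{-k}H(g,g')^2 .$$
The Cauchy–Schwarz inequality also gives $|v_g(0)-v_{g'}(0)|\le H(g,g')$. Thus $H(v_g,v_{g'})\le CH(g,g')$. Furthermore,
$$1\le v_g(k,j)/q_{kj}\le1+4^{-k-1}h_{kj}^{1/\gamma},\tag{2}$$
with equality on the right when $g\in V_{kj}$.

If $\gamma=3/2$, then (2) gives $\sqrt{v_g(k,j)/v_{g'}(k,j)}\le\sqrt2\,h_{kj}^{1/3}$. This is cancelled by the factor $h_{kj}^{-1/3}$ in $(\psi_{kj}(g)-\psi_{kj}(g'))^2$. So in this case $H_*(v_g,v_{g'})\le CH(g,g')$ as well.

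Let $\xi_g$ be an isonormal process on $L^2(\mu)$, realized on $\mathbb R^\infty$ and evaluated at $\sqrt g$. Take $b_g$ from Lemma 4 and put $\Phi g=b_g\otimes v_g$. Since
$$H(b_g,b_{g'})^2\le H(\Phi g,\Phi g')^2\le H(b_g,b_{g'})^2+H(v_g,v_{g'})^2,$$
this defines a copy. It is regular when $\gamma=3/2$, because $1+\frac32H_*^2$ is multiplicative over products. Property 1 follows from $\Phi g/f_0\ge\frac13\cdot\frac89$. By (2), the likelihood ratio of each sample is also bounded in $g$, so the posterior is well defined.

*Inconsistency.* If $g\in B(g_0,r)$, then $v_g=v_{g_0}$. Therefore $Z_n^t(\Phi(\mathbb S\cap B(g_0,r)))\le3^n$.

Under $f_0$, an observation has level $k$, meaning that its second component is some $(k,j)$, with probability $2^{-k-2}$. Let $k_n=\lceil\frac12\log_2n\rceil$. The probability that none of the first $n$ observations has level $k_n$ is at most $e^{-\sqrt n/8}$. So, almost surely for large $n$, some $(k_n,j)$ has been observed. Use (2) for this observation and property 1 for the others. Since $16^{k_n}\ge n^2$ and $\alpha/\gamma=t$,
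$$Z_n^t(\Phi V_{k_nj})\ge p_{k_nj}^t\,4^{-n-k_n-1}h_{k_nj}^{1/\gamma}\ge4^{-n-k_n-1}e^{n^2/\gamma}.$$
Hence the posterior mass of $\Phi(\mathbb S\cap B(g_0,r))$ tends to zero. This set is a neighbourhood of $f_0$ in the support of the copy, which proves property 2. ∎

*Proof of Theorem 3.* Let $B\subset\{f:D_\alpha(f,g)\le\delta^2\}$, and let $E\subset\mathbb X^n$ be measurable. Each $f\in B$ vanishes almost everywhere on $\{g=0\}$. By Hölder's inequality and Fubini's theorem,
$$\begin{aligned}\int_E\Big(\int_B(f^{(n)})^{1/\alpha}d\Pi\Big)^\alpha d\mu^n&=\int_E(g^{(n)})^{1-\alpha}\Big(\int_B(f^{(n)})^{1/\alpha}(g^{(n)})^{1-1/\alpha}d\Pi\Big)^\alpha d\mu^n\\&\le\Big(\int_Eg^{(n)}d\mu^n\Big)^{1-\alpha}\Pi(B)^\alpha e^{(1-\alpha)n\delta^2}.\end{aligned}\tag{3}$$
Take $E=\mathbb X^n$ and sum over a covering. This gives $\log\Lambda_n(\alpha)\le J_*(\delta,\alpha)+n\delta^2$ for every $\delta>0$. Both assertions follow from Lemma 1. ∎

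*Proof of Theorem 5.* Put $N=4m$, and cut $\Theta$ into cubes $Q$ of side $\ell=1/\lceil m^{1/(2\kappa)}\rceil$. Each has mass of order $\ell^d$ and Hellinger diameter at most $C/\sqrt m$. Write $F_\theta$ for the law with density $f_\theta$.

*One cube.* Let $E\subset\mathbb X^m$ satisfy $F_\theta^m(E)\le\eta\le1$ for all $\theta\in Q$. Put
$$\widetilde E=E\times E\times\mathbb X^{2m},\qquad G_n(x)=\Big(\int_Qf_\theta^{(n)}(x)^{1/t}\,\Pi(d\theta)\Big)^t.$$
We claim that
$$\int_{\widetilde E}G_N\,d\mu^N\le C\ell^{dt}\eta^{1/3}.\tag{4}$$
The function $S_\theta=1_{\widetilde E}\sqrt{f_\theta^{(N)}}$ is a tensor product of three factors. Two have norm at most $\sqrt\eta$ and the third has norm one. Changing one factor at a time gives
$$\|S_\theta\|_2\le\sqrt\eta,\qquad\|S_\theta-S_{\theta'}\|_2\le4\sqrt{\eta m}\,H(f_\theta,f_{\theta'}).$$

In case (a), $e^{J(u,Q,t)}\le C\ell^{dt}(\ell^\kappa/u)^{d(1-t)/\kappa}$ for $u\le\ell^\kappa$, and $d(1-t)/\kappa<2$. Lemma 2 with $\alpha=t$ and $\delta=\ell^\kappa$ bounds the left side of (4) by $C\ell^{dt}\eta$.

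In case (b), $d\ge3$, and the difference quotients of $S$ in $\theta$ are bounded in $L^2(d\theta\times\mu^N)$. So $S_\cdot(x)\in W^{1,2}(Q)$ for almost all $x$, and $\iint|\nabla_\theta S|^2\le C\eta m\ell^d$. Sobolev's inequality on $Q$ reads
$$\|S\|^2_{L^{2d/(d-2)}(Q)}\le C\big(\ell^{-2}\|S\|_{L^2(Q)}^2+\|\nabla_\theta S\|_{L^2(Q)}^2\big).$$
Integrating it over $x$ gives the bound $C\ell^{d-2}\eta=C\ell^{dt}\eta$.

In case (c), apply (3) with $\alpha=2/3$, $\delta^2=C/m$ and $g$ the density at the centre of $Q$. Then use $\|\cdot\|_{L^{1/t}(Q,\Pi)}\le\Pi(Q)^{t-2/3}\|\cdot\|_{L^{3/2}(Q,\Pi)}$. This proves (4) in all cases.

By Minkowski's inequality, $G_n\le\int G_N\,d\mu^{N-n}$, where the last $N-n$ variables are integrated out. For $2m\le n\le N$, let $\Gamma_n\subset\mathbb X^n$ be the event that the first two blocks lie in $E$ and that $n$ is the first index in this range with $G_n>\lambda f_0^{(n)}$. Then
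$$\lambda F_0^n(\Gamma_n)\le\int_{\Gamma_n\times\mathbb X^{N-n}}G_N\,d\mu^N .$$
The domains of integration are disjoint subsets of $\widetilde E$. Summing and using (4), we obtain
$$F_0^\infty\Big\{\max_{2m\le n\le N}Z_n^t(Q)>\lambda\Big\}\le2F_0^m(E^c)+C\ell^{dt}\eta^{1/3}/\lambda.\tag{5}$$
With $E=\mathbb X^m$, this shows that $Z_n^t(\Theta)<\infty$ almost surely.

*The numerator.* We use the tests of Le Cam and Birgé (see Ghosal et al., 2000, Section 7). For a universal $c>0$ and any $g$ with $H(f_0,g)=h$, there is a set $E\subset\mathbb X^m$ such that $F_0^m(E^c)\le2e^{-cmh^2}$, and $\int_Ef^{(m)}d\mu^m\le2e^{-cmh^2}$ whenever $H(f,g)<h/2$.

Let $g$ be the density at the centre of $Q$, and put $\rho_Q=\sqrt m\,H(f_0,g)$. When $\rho_Q$ exceeds a constant, the test covers all of $Q$. Hence (5) gives, for a small $c>0$,
$$F_0^\infty\Big\{\max_{2m\le n\le N}\int_QR_n^{1/t}d\Pi>\ell^de^{-c\rho_Q^2}\Big\}\le Ce^{-c\rho_Q^2}.$$
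After enlarging $C$, this holds for all cubes. By (H), at most $C(1+x)^{d/\kappa}$ cubes have $\rho_Q\le x$. The cubes meeting $A_{M/\sqrt m}$ have $\rho_Q\ge M-C$. Summing over them, we find $c'>0$ such that, outside an event of probability $Ce^{-c'M^2}$,
$$\max_{2m\le n\le N}\int_{A_{M/\sqrt m}}R_n^{1/t}d\Pi\le C\ell^de^{-c'M^2}.$$

*The denominator.* We add a stopping time to an argument of Le Cam (1973). For $0<\delta\le1$ let $U=\{\theta\in\Theta:a_2|\theta-\theta_0|^\kappa\le\delta/\sqrt N\}$. Then $\Pi(U)\ge c\ell^d\delta^{d/\kappa}$. Let $\bar F$ be the average of $F_\theta^N$ over $U$ under $\Pi$. It differs from $F_0^N$ by at most $\delta$ on every event.

Let $\Gamma$ be the event that $\int_Uf_\theta^{(n)}d\Pi<\frac12\Pi(U)f_0^{(n)}$ for some $n\le N$. Splitting it according to the first such $n$ gives $\bar F(\Gamma)\le F_0^N(\Gamma)/2$. Hence $F_0^N(\Gamma)\le2\delta$. Outside $\Gamma$, Jensen's inequality gives
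$$\int R_n^{1/t}d\Pi\ge2^{-1/t}\Pi(U)\ge c\ell^d\delta^{d/\kappa}\qquad(n\le N).$$
Letting $\delta\to0$ shows that the denominator is almost surely positive. Choosing $\delta^{d/\kappa}=e^{-c'M^2/2}$ proves the inequality of the theorem. For the almost sure rate, take $m=2^k$ and $M^2=K\log k$ with $K$ large, and apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 6.* Put $s=td$. By assumption $s\le d-2\kappa$, with strict inequality if $\kappa=1$. Choose a closed cube $K$ in the interior of $\Theta$, at distance at least $2r>0$ from $\theta_0$. Put
$$\langle y\rangle_k=(|y|^2+\sigma_k^2)^{1/2},\qquad\phi_k(y)=\langle y\rangle_k^{-s}.$$
Since $|y|^{-d}$ is not integrable at the origin, we can choose $\sigma_k\in(0,1]$ so small that
$$\int\phi_k(y-\theta)^{1/t}\,\Pi(d\theta)\ge\exp(16^k)\qquad(y\in K).\tag{6}$$
Define $v_\theta(k,y)=a2^{-k}\phi_k(y-\theta)$ for $k\ge1$ and $y\in K$. As $s<d$, we can fix $a>0$ so that the total mass is at most $1/2$ for all $\theta$. Put the remaining mass on an extra point $0$.

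Let $\Delta=|\theta-\theta'|$, $\phi=\phi_k(y-\theta)$ and $\phi'=\phi_k(y-\theta')$. The function $\langle\cdot\rangle_k$ is 1-Lipschitz, and the following estimates are uniform in $k$.

Where $\langle y-\theta\rangle_k\ge2\Delta$, the ratio $\phi/\phi'$ is bounded and
$$(\sqrt\phi-\sqrt{\phi'})^2\le C\Delta^2\max(|y-\theta|,\Delta)^{-s-2}.$$
The integral of the right side over $K$ is at most $C\Delta^{2\kappa}$. For $\kappa=1$ this follows from $s+2<d$, and for $\kappa<1$ from $s+2\le d+2-2\kappa$.

On the remaining region, $\langle y-\theta\rangle_k<2\Delta$ and $\langle y-\theta'\rangle_k<3\Delta$. There $\int(\phi+\phi')\le C\Delta^{d-s}\le C\Delta^{2\kappa}$. If $t<2/3$, then $3s/2<d$, and on this region also
$$\int\phi^{3/2}\phi'^{-1/2}\le(3\Delta)^{s/2}\int_{|y|<2\Delta}|y|^{-3s/2}dy\le C\Delta^{d-s}.$$
The masses at $0$ lie in $[1/2,1]$, and by the Cauchy–Schwarz inequality they differ by at most $C\Delta^\kappa$. Thus $H(v_\theta,v_{\theta'})\le C\Delta^\kappa$. The same bound holds for $H_*$ when $t<2/3$.

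Take $b_\theta$ from Lemma 4, with $\xi$ a fractional Brownian field satisfying $\rho(\theta,\theta')=|\theta-\theta'|^\kappa$. For $\kappa=1$, take $\xi_\theta=\omega\cdot\theta$ with $\omega$ standard normal in $\mathbb R^d$. As in the proof of Theorem 2, $f_\theta=b_\theta\otimes v_\theta$ satisfies (H), and (H\*) if $t<2/3$. If $\kappa=1$, the maps $\theta\mapsto\sqrt{\phi_k(\cdot-\theta)}\in L^2(K)$ are continuously differentiable, with derivatives bounded uniformly in $k$. Dominated convergence then gives continuous differentiability in quadratic mean.

We have $f_\theta/f_0\ge c$ for all $\theta$, and $f_\theta/f_0\le C$ when $|\theta-\theta_0|\le r$. For each observation the ratio is bounded in $\theta$, so the posterior is well defined. Level $k$ has probability at least $c2^{-k}$. Hence, almost surely for large $n$, some observation has level $k_n=\lceil\frac12\log_2n\rceil$. By (6), we then have $\int R_n^{1/t}d\Pi\ge c^ne^{n^2}$, while the integral over $\{|\theta-\theta_0|\le r\}$ is at most $C^n$. ∎

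*Proof of Corollary 3.* Condition (H) makes $I_0$ nonsingular. Put
$$L_n(h)=R_n(f_{\theta_0+h/\sqrt n}),\qquad L_n^*(h)=\exp\big(h^\top I_0\Delta_n-h^\top I_0h/2\big).$$
By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), $Y_n(h)=|L_n(h)^{1/t}-L_n^*(h)^{1/t}|$ tends to zero in probability for each $h$. Fix a ball $K$ and $\eta>0$. By Fubini's theorem, the Lebesgue measure $\lambda_n$ of $\{h\in K:Y_n(h)>\eta\}$ tends to zero in probability.

Choose $0<\alpha<t$ satisfying (a) or (c), and let $m=\lfloor n/2\rfloor$. The set $\theta_0+K/\sqrt n$ meets boundedly many cubes $Q$. So (5), at temperature $\alpha$ and with $E=\mathbb X^m$, gives $\int_KL_n^{1/\alpha}dh=O_P(1)$. The same holds for $L_n^*$, since $\Delta_n$ is tight. By Hölder's inequality,
$$\int_KY_n\,dh\le\eta|K|+\lambda_n^{1-\alpha/t}O_P(1).$$
Hence $\int_KY_n\,dh\to0$ in probability. By continuity of the prior density, the two distributions conditioned on $K$ merge in total variation. Theorem 5 and the tightness of $\Delta_n$ make their masses outside $K$ arbitrarily small in probability as $K$ grows. ∎

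## References

Avella Medina, M., Montiel Olea, J. L., Rush, C. and Velez, A. (2022). On the robustness to misspecification of α-posteriors and their variational approximations. *J. Mach. Learn. Res.* **23**. arXiv:2104.08324.

Awerbuch, B. (1985). Complexity of network synchronization. *J. ACM* **32**, 804–823.

Bahadur, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20**, 207–210.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47**, 39–66.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

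Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116**, 133–157.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Pisier, G. (1983). Some applications of the metric entropy condition to harmonic analysis. *Lecture Notes in Math.* **995**, 123–154.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *Adv. Neural Inf. Process. Syst.* **20**.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29**, 687–714.

Sibson, R. (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* **14**, 149–160.

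Talagrand, M. (1990). Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* **18**, 1–49.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36**, 1435–1463.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. Ser. B* **63**, 811–821.

Wenzel, F. et al. (2020). How good is the Bayes posterior in deep neural networks really? *Proc. 37th Int. Conf. Machine Learning.*

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

Xing, Y. (2008). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.

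Xing, Y. and Ranneby, B. (2009). Sufficient conditions for Bayesian consistency. *J. Statist. Plann. Inference* **139**, 2479–2489.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.
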